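# Probability Flows for Strong Gaussian Approximation in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical process on the line can be coupled with a Gaussian process at logarithmic error. For distribution functions in dimension $d\ge3$, and for general Vapnik–Chervonenkis (VC) classes, the correct rate has remained unknown. Using a probability-flow ODE, we couple a sum of $n$ independent bounded vectors in a Hilbert space with a Gaussian vector so that the error in each direction is $O(\log n)$, whatever the dimension and the covariance. It follows that the worst-case coupling error of a finite function class equals its hereditary discrepancy up to logarithmic factors. We also obtain the rate $\log^{d+1}n$ for every distribution function on $\mathbb R^d$, and the optimal exponent for VC-type classes.

## 1 Introduction

Strong approximation asks how closely an empirical process
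$$Z_n(f)=\sum_{i\le n}\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)$$
can be coupled with a Gaussian process of the same covariance, uniformly over a class of functions $f$. We leave sums unnormalized, so the trivial error has order $\sqrt n$. Komlós, Major and Tusnády (1975) achieved $\log n$ for half-lines. Tusnády (1977) achieved $\log^2n$ for quadrants under the uniform law on the square.

For orthants in dimension $d\ge3$, however, the bounds known to us are powers of $n$. Up to logarithms, Massart (1989) and Rio (1994) obtained $n^{1/2-1/(2d)}$ for the uniform law, and Rio (1996) obtained $n^{5/12}$. For arbitrary laws, Borisov (1982) obtained $n^{(d-1)/(2d-1)}$. The lower bound of Beck (1985), proved by discrepancy methods, is only a power of $\log n$. For classes with $L^2$ covering numbers $O(\varepsilon^{-v})$, Berthet and Mason (2006) obtained $n^{1/2-1/(2+5v)}$. The sharper bounds of Koltchinskii (1994) and Cattaneo and Yu (2025) require good approximation by Haar functions. To our knowledge, both the existence of a polylogarithmic rate for orthants and the optimal exponent in terms of $v$ have been open.

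We approach these questions through the probability-flow ODE (PF-ODE) of Song et al. (2021), in the function-space form given by Na, Lee, Yun and Lim (2025). They integrate by parts along the Cameron–Martin space of the noise, and so rewrite the Kolmogorov equation of a random function as a first-order transport equation. We apply this step to an evolution leading from an empirical process to its Gaussian limit. The two ends of a trajectory form the coupling.

Bounding a transport distance by the length of a flow goes back to Otto and Villani (2000). Ledoux, Nourdin and Peccati (2015) combined it with Stein's method. The closest argument to ours is that of Bonis (2020), extended by Fang and Koike (2023), from which we take the use of resampling together with Gaussian integration by parts. These works, like Zhai (2018) and Eldan, Mikulincer and Zhai (2020), bound a norm of the whole error vector, which grows with the dimension. We need a bound in each direction, for covariances with eigenvalues on many scales.

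**Contributions.**

- We construct a Gaussian coupling with dimension-free error in every direction (Theorem 3.1).
- We determine the distribution-free coupling error of every finite class up to logarithmic factors (Theorem 4.1).
- We prove a polylogarithmic rate for all multivariate distribution functions (Theorem 4.2) and find the optimal exponent for VC-type classes (Theorem 4.3).

## 2 Preliminaries

Throughout, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $C$ denotes an absolute constant that may change from line to line, and subscripts indicate further dependence.

### 2.1 Probability flows

A measure $\mu$ has logarithmic derivative $\rho_h$ along $h$ if $\int\partial_hf\,d\mu=-\int f\rho_h\,d\mu$ for all test functions $f$. For $\mathcal N(0,Q)$ with $Q$ invertible, $\rho_h(x)=-\langle Q^{-1}h,x\rangle$. Na et al. (2025) use logarithmic derivatives to remove one derivative from the diffusion term of a Kolmogorov equation. The result has the form
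$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb E\langle V_t,Df(Y_t)\rangle. \tag{1}$$
We allow $V_t$ to depend on auxiliary randomness. The associated PF-ODE is then
$$\dot y_t=v_t(y_t),\qquad v_t(y)=\mathbb E[V_t\mid Y_t=y]. \tag{2}$$

### 2.2 Empirical processes and discrepancy

**Coupling error.** Let $\mathcal F$ be a countable class of measurable functions $\mathcal X\to[-1,1]$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with law $P$. Let $G_n$ be the centered Gaussian process with the covariance of $Z_n$. Define
$$\mathcal E_n(\mathcal F)=\sup_P\ \inf_{\text{couplings}}\ \mathbb E\sup_{f\in\mathcal F}|Z_n(f)-G_n(f)|.$$

**Discrepancy.** The hereditary discrepancy on $n$ points and the determinant bound are
$$\operatorname{disc}_n=\sup_{k\le n,\ x_1,\dots,x_k}\ \min_{\epsilon\in\{\pm1\}^k}\ \sup_{f\in\mathcal F}\Big|\sum_{b\le k}\epsilon_bf(x_b)\Big|,\qquad \Delta_n=\sup_{k\le n,\ f_a,\ x_b}\big|\det(f_a(x_b))_{a,b\le k}\big|^{1/k}.$$
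For $|\mathcal F|=N\ge2$ and $n\ge2$, Lovász, Spencer and Vesztergombi (1986) and Jiang and Reis (2022) proved, respectively,
$$\Delta_n\le2\operatorname{disc}_n,\qquad \operatorname{disc}_n\le C\sqrt{\log N\log n}\;\Delta_n. \tag{3}$$

## 3 Gaussian Coupling in Function Spaces

Let $X_1,\dots,X_n$ be independent centered random vectors in a real separable Hilbert space $\mathcal H$, with $|X_j|\le\beta$. Let $S=\sum_jX_j$ have covariance $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. The quantile transform couples any one linear functional of $S$ with its Gaussian counterpart, but the coupling changes with the functional. We therefore ask:

> *Can a single coupling of $S$ and $G$ be accurate in every direction, with no loss from the dimension or from the spectrum of $\Sigma$?*

It can. For $\beta=1$ and finite-dimensional $\mathcal H$, consider
$$Y_\theta=\cos\theta\,S+R_\theta,\qquad R_\theta\sim\mathcal N(0,Q_\theta),\qquad Q_\theta=\sin^2\theta\,\Sigma+2pI, \tag{4}$$
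where $0\le\theta\le\pi/2$ and $R_\theta$ is independent of $S$. These are the marginals of the variance-preserving SDE driven by a $\Sigma$-Wiener process, blurred by a fixed Gaussian.

Many velocities satisfy (1) along this path, and we choose one in two steps. First, we write the time derivative as a sum of independent centered terms and a negligible remainder. Second, we split each summand according to the scales of $Q_\theta$. Derivatives in directions of large variance are integrated by parts, while a derivative in a direction of small variance stays on the test function. This gives the following theorem, proved in Appendix B.

**Theorem 3.1.** *For every $p\ge2$ there is a coupling of $S$ and $G$ such that*
$$\|\langle w,S-G\rangle\|_p\le C\beta\,(p+\log n)\,|w|\qquad\text{for all }w\in\mathcal H.$$

Linear growth in $p$ is necessary. For a sum of $n$ random signs and $p=16n$, we have $\|S\|_p\le n$ and $\|G\|_p\ge\sqrt{np/e}\ge2n$.

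## 4 Applications

We assume $n\ge2$. The proofs are in Appendix C.

### 4.1 Arbitrary finite classes

**Setting.** Let $|\mathcal F|=N\ge2$. No structure is imposed on $\mathcal X$ or $\mathcal F$.

**Theorem 4.1.** *We have*
$$\frac{\Delta_n-1}{32}\le\mathcal E_n(\mathcal F)\le C\,\Delta_n\log n\,\log(Nn).$$

**Discussion.** By (3), this implies
$$\frac{\operatorname{disc}_n}{C\sqrt{\log N\log n}}-1\le\mathcal E_n(\mathcal F)\le C\operatorname{disc}_n\log n\,\log(Nn).$$
Beck (1985) showed that discrepancy phenomena obstruct strong approximation. For classes of polynomial size and worst-case $P$, they are the only obstruction, up to logarithms.

### 4.2 Multivariate distribution functions

**Setting.** Let the $\xi_i$ be i.i.d. in $\mathbb R^d$ with an arbitrary distribution function $F$. Put
$$Z(k,x)=\sum_{i\le k}\big(\mathbf 1\{\xi_i\le x\}-F(x)\big).$$
The Kiefer process $K(k,x)$ is the centered Gaussian process with the same covariance.

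**Theorem 4.2.** *Each of the following bounds holds for a suitable coupling:*
$$\mathbb E\sup_x|Z(n,x)-K(n,x)|\le C_d\log^{d+1}n,$$
$$\mathbb E\max_{k\le n}\sup_x|Z(k,x)-K(k,x)|\le C_d\log^{d+2}n.$$

**Discussion.** This removes the powers of $n$ listed in the introduction, with no assumption on $F$. For $d=1$, and for the uniform law in $d=2$, the classical bounds are better by one logarithm.

### 4.3 VC-type classes

**Setting.** Suppose that for every probability measure $\mu$ and every $0<\varepsilon\le1$,
$$\mathcal F\text{ is covered by at most }A\varepsilon^{-v}\text{ closed balls of radius }\varepsilon\text{ in }L^2(\mu). \tag{5}$$

**Theorem 4.3.** *If $v>2$, then*
$$\mathcal E_n(\mathcal F)\le C_{A,v}\,n^{1/2-1/v}\log n.$$
*For each $v>2$, some class satisfying (5) with $A=3$ has $\mathcal E_n(\mathcal F)\ge n^{1/2-1/v}/64$ for all $n\ge2$.*

**Discussion.** A class of sets of VC dimension $V\ge2$ satisfies (5) with $v=2V$ (Haussler, 1995). Its normalized empirical process can therefore be approximated at rate $n^{-1/(2V)}\log n$ under every law.

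## 5 Conclusion and Future Work

A probability flow gives a Gaussian coupling whose error is controlled in each direction, and this reduces strong approximation to a question about discrepancy. We have not determined the exact power of the logarithm for orthants. Our coupling also depends on $p$, and a single coupling with exponential tails would be preferable. Dependent samples are a further natural direction.

# Appendix

## A Mathematical Preliminaries

### A.1 From flows to couplings

**Gluing.** Two joint laws on Polish spaces with a common marginal can be realized on one probability space. We use this to compose couplings and to extend them to further coordinates.

**Superposition** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). Suppose a weakly continuous curve of probability measures $(\mu_t)_{t\in[0,T]}$ on $\mathbb R^m$ solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, with $v$ Borel and $\iint|v_t|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path with $\dot y_t=v_t(y_t)$ for almost every $t$ and $y_t\sim\mu_t$ for every $t$.

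**Lemma A.1.** *Let $(Y_t,V_t)$ be a jointly measurable process in $\mathbb R^m\times\mathbb R^m$, with $\operatorname{Law}(Y_t)$ weakly continuous on $[0,T]$ and $\sup_t\mathbb E|V_t|^2<\infty$. Suppose (1) holds on $(0,T)$ for all $f(y)=e^{\mathrm i\zeta\cdot y}$, $\zeta\in\mathbb R^m$. Then there is a coupling $(y_0,y_T)$ of $Y_0$ and $Y_T$ such that*
$$\|w\cdot(y_T-y_0)\|_p\le\int_0^T\|w\cdot V_t\|_p\,dt\qquad\text{for all }w\in\mathbb R^m,\ p\ge1.$$

*Proof.* By Fourier inversion, (1) holds for $f\in C_c^\infty$. Hence the laws of $Y_t$ solve the continuity equation with the velocity (2). For the path given by superposition, $y_T-y_0=\int_0^Tv_t(y_t)\,dt$. Apply Minkowski's inequality and then the conditional Jensen inequality. ∎

### A.2 Moment and maximal inequalities

**Sums.** For independent real $U_j$ and $p\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_j(U_j-\mathbb EU_j)\Big\|_p\le2\sqrt p\,\Big\|\sum_jU_j^2\Big\|_{p/2}^{1/2}. \tag{6}$$
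If $|U_j|\le\Gamma$ and $\sum_j\mathbb EU_j^2\le\Gamma^2$, Bernstein's inequality bounds the left side by $C\Gamma p$.

**Gaussian suprema.** Consider a separable centered Gaussian process with variances at most $\sigma^2$ and covering numbers $N(\varepsilon)$ in its canonical metric. By Dudley's bound, its expected absolute supremum is at most $C\big(\sigma+\int_0^\sigma\sqrt{\log N(\varepsilon)}\,d\varepsilon\big)$.

**Empirical suprema** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). If a countable class bounded by $1$ satisfies (5), and $Pf^2\le\sigma^2\le1$ for all its members, then
$$\mathbb E\sup_f|Z_n(f)|\le C_{A,v}\Big(\sigma\sqrt{n\log(2/\sigma)}+\log(2/\sigma)\Big). \tag{7}$$

## B Proof of Theorem 3.1

**Theorem** (Restatement of Theorem 3.1). *Let $S$ be a sum of $n$ independent centered vectors of norm at most $\beta$ in $\mathcal H$, and let $p\ge2$. Some coupling of $S$ with $G\sim\mathcal N(0,\operatorname{Cov}S)$ satisfies $\|\langle w,S-G\rangle\|_p\le C\beta(p+\log n)|w|$ for all $w$.*

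*Proof.* By scaling, take $\beta=1$. After increasing $p$, it suffices to prove the bound $Cp|w|$ when
$$p\ge3+2\log(n+1). \tag{8}$$
We may also take $\mathcal H=\mathbb R^m$. Indeed, couplings of increasing finite-dimensional projections of $S$ and $G$ form a tight family, because their marginals converge. Any weak limit couples $S$ with $G$ and inherits each moment bound by lower semicontinuity.

Let $Y_\theta$ be as in (4). The dot product is extended bilinearly to $\mathbb C^m$.

**Claim.** *For $0<\theta<\pi/2$ there is a random vector $V_\theta$ such that (1) holds for every $f(y)=e^{\zeta\cdot y}$, $\zeta\in\mathbb C^m$, and $\|w\cdot V_\theta\|_p\le Cp$ for every unit vector $w$.*

The vector $V_\theta$ constructed below is jointly measurable once $R_\theta$ is realized as $Q_\theta^{1/2}$ times a fixed standard Gaussian vector. Given the claim, Lemma A.1 therefore couples $Y_0$ with $Y_{\pi/2}$ at $L^p$ error $Cp$ in each unit direction. These two variables are distributed as $S$ and $G$ plus independent $\mathcal N(0,2pI)$ noise. In a unit direction that noise has $L^p$ norm at most $\sqrt2\,p$, so gluing proves the theorem.

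The claim rests on two lemmas, whose proofs follow the main argument. We write $\mathbb E'$ for expectation over the primed Gaussian variable only.

**Lemma B.1.** *For $p\ge3$ there are entire functions $\phi,r$ of exponential type, real on $\mathbb R$ and vanishing at $0$, with the following properties.*

*(a) The functions $\phi(u)-u^2$ and $(u-\phi(u)-r(u))e^u$ are odd.*

*(b) If $\eta,\eta'$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2\le1/(2p)$, then*
$$\|\mathbb E'\phi'(\eta+\mathrm i\eta')\|_p\le C\sqrt p\,\sigma,\qquad\|\mathbb E'r'(\eta+\mathrm i\eta')\|_p\le Ce^{-p}.$$

The second lemma is the probability-flow step. It reduces the operator $g(\partial_a)$ to first order using Gaussian logarithmic derivatives.

**Lemma B.2.** *Let $R,R'$ be independent $\mathcal N(0,Q)$ vectors with $Q$ positive definite. Let $g$ be entire of exponential type, real on $\mathbb R$, with $g(0)=0$. For $a\in\mathbb R^m$ define*
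$$b_\tau=Q^{-1}e^{-\tau Q^{-1}}a,\qquad W_g(a)=\int_0^\infty b_\tau\,\mathbb E'g'\big(b_\tau\cdot(R+\mathrm iR')\big)\,d\tau.$$
*Then $W_g(a)$ is a real vector depending on $R$, and for all $\zeta\in\mathbb C^m$,*
$$g(\zeta\cdot a)\,\mathbb Ee^{\zeta\cdot R}=\mathbb E\big[\zeta\cdot W_g(a)\,e^{\zeta\cdot R}\big].$$

**Construction of the velocity.** Fix $\theta$, write $c=\cos\theta$ and $s=\sin\theta$, and drop the subscript $\theta$. Let $\tilde X_j$ be independent copies of the $X_j$, also independent of $R$. Put
$$D_j=\tfrac12(X_j-\tilde X_j),\qquad u_j=c\,\zeta\cdot D_j.$$
The $D_j$ are independent and symmetric, with $|D_j|\le1$ and $\sum_j\mathbb ED_jD_j^{\top}=\Sigma/2$.

Differentiate $\mathbb Ef(Y)=\mathbb Ee^{c\zeta\cdot S}\,e^{\zeta\cdot Q\zeta/2}$. Since $\tilde X_j$ is centered and independent of $Y$,
$$\frac d{d\theta}\mathbb Ef(Y)=-\frac sc\,\mathbb E\big[(c\,\zeta\cdot S-c^2\zeta\cdot\Sigma\zeta)f(Y)\big]=-\frac{2s}c\sum_j\mathbb E\big[(u_j-\mathbb Eu_j^2)f(Y)\big].$$
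Exchanging $X_j$ and $\tilde X_j$ changes the sign of $u_j$ and leaves $f(Y)e^{-u_j}$ unchanged. Lemma B.1(a) therefore gives
$$\mathbb E\big[(u_j-\phi(u_j)-r(u_j))f(Y)\big]=0,\qquad\mathbb Eu_j^2=\mathbb E\phi(u_j).$$
Consequently,
$$\frac d{d\theta}\mathbb Ef(Y)=-\frac{2s}c\sum_j\mathbb E\Big[\big(\phi(u_j)-\mathbb E\phi(u_j)+r(u_j)\big)f(Y)\Big].$$
Apply Lemma B.2 conditionally on all the $X_j$ and $\tilde X_j$. For the term $\mathbb E\phi(u_j)$, average the lemma over an independent copy of $D_j$. We obtain (1) with
$$V=-\frac{2s}c\sum_j\Big(W_\phi(cD_j)-\mathbb E[W_\phi(cD_j)\mid R]+W_r(cD_j)\Big). \tag{9}$$

**The centered terms.** Fix a unit vector $w$. For $|a|\le1$ and $b_\tau$ as in Lemma B.2, set
$$q(a)=\int_0^\infty(w\cdot b_\tau)^2d\tau,\qquad\sigma_\tau^2=\operatorname{Var}(b_\tau\cdot R)=a\cdot Q^{-1}e^{-2\tau Q^{-1}}a.$$
Since $Q\succeq2pI$, we have $\sigma_\tau^2\le1/(2p)$. Also $\int_0^\infty\sigma_\tau^2d\tau=|a|^2/2$, regardless of the spectrum of $Q$. Lemma B.1(b) and the Cauchy–Schwarz inequality give
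$$\|w\cdot W_\phi(a)\|_p\le C\sqrt p\int_0^\infty|w\cdot b_\tau|\,\sigma_\tau\,d\tau\le C\sqrt{p\,q(a)}. \tag{10}$$

Let $T=\sum_jq(D_j)$. Each term satisfies
$$q(D_j)\le\int_0^\infty|Q^{-1}e^{-\tau Q^{-1}}w|^2d\tau=\tfrac12\,w\cdot Q^{-1}w\le\frac1{4p}.$$
Since $Q$ commutes with $\Sigma$ and $Q\succeq s^2\Sigma$,
$$\mathbb ET=\tfrac12\int_0^\infty w\cdot\Sigma Q^{-2}e^{-2\tau Q^{-1}}w\,d\tau=\tfrac14\,w\cdot\Sigma Q^{-1}w\le\frac1{4s^2}.$$
Independence and the inequality $e^x\le1+2x$ on $[0,1]$ give $\mathbb Ee^{p(T-2\mathbb ET)}\le1$. As $x_+^p\le e^{px}$, it follows that
$$\|T\|_p\le2\mathbb ET+1\le2/s^2. \tag{11}$$

Put $U_j=w\cdot W_\phi(cD_j)$. Condition on all the $D_j$ and use Minkowski's inequality, (10) and $q(ca)=c^2q(a)$. Then integrate over the $D_j$ and use (11). This gives
$$\Big\|\sum_jU_j^2\Big\|_{p/2}\le Cp\,c^2\|T\|_{p/2}\le Cp\,c^2/s^2.$$
Given $R$, the $U_j$ are independent. Applying (6) conditionally and integrating, we find
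$$\Big\|\sum_j\big(U_j-\mathbb E[U_j\mid R]\big)\Big\|_p\le Cp\,c/s.$$
Thus the centered terms in (9) contribute at most $Cp$.

**The remainder.** The spectrum of $Q$ lies in $[2p,2p+n]$, because $\operatorname{Tr}\Sigma\le n$. Hence $\int_0^\infty|b_\tau|\,d\tau\le(n+1)|a|$. By Lemma B.1(b) and (8),
$$\frac{2s}c\sum_j\|w\cdot W_r(cD_j)\|_p\le Cn(n+1)e^{-p}\le C.$$
This proves the claim and the theorem. ∎

*Proof of Lemma B.1.* The partial fraction expansion of $\coth$ gives the classical identity
$$\coth u-\frac1u=2\int_0^\infty\frac{\sin ut}{e^{\pi t}-1}\,dt,\qquad|\operatorname{Im}u|<\pi.$$
Let $\ell(u)$ be the right side with the integral restricted to $[0,p]$. It is odd and entire of exponential type. Define
$$\phi(u)=u^2(1-\ell(u)),\qquad r(u)=e^{-u}\big(u\sinh u-u^2\cosh u+u^2\ell(u)\sinh u\big).$$
Then $\phi(u)-u^2$ is odd, and $r(u)e^u$ is the even part of $(u-\phi(u))e^u$. This proves (a).

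Write $y=\operatorname{Im}u$ and $\omega(y)=\max(1,e^{p(|y|-3)})$. We have $|\sin ut|\le|u|te^{|y|t}$ and $|\cos ut|\le e^{|y|t}$. Since $3<\pi$,
$$|\ell(u)|\le C|u|\,\omega(y),\qquad|\ell'(u)|\le C\omega(y),\qquad|\phi'(u)|\le2|u|+C|u|^2\omega(y).$$
Moreover, $\mathbb E\omega(\eta')^2\le1+2e^{2p^2\sigma^2-6p}\le2$. Therefore
$$\mathbb E'|\phi'(\eta+\mathrm i\eta')|\le C(|\eta|+\sigma+\eta^2+\sigma^2).$$
The right side has $L^p$ norm at most $C(\sqrt p\,\sigma+p\sigma^2)\le C\sqrt p\,\sigma$.

For $|y|\le3$, the integral identity gives
$$r(u)=-2u^2e^{-u}\sinh u\int_p^\infty\frac{\sin ut}{e^{\pi t}-1}\,dt,$$
and this integral has modulus at most $Ce^{p(|y|-3)}$. For $|y|>3$, use the definition of $r$ and the bound on $\ell$. In both cases $|r(u)|\le Ce^{3|u|+p(|y|-3)}$. Cauchy's estimate on unit circles then yields
$$|r'(u)|\le Ce^{3|u|+p(|y|-2)}.$$
Finally, $\mathbb Ee^{(p+3)|\eta'|}\le2e^{(p+3)^2\sigma^2/2}\le2e^p$ and $\|e^{3|\eta|}\|_p\le C$. This proves the second bound in (b). ∎

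*Proof of Lemma B.2.* The vector $W_g(a)$ is real because $R'$ is symmetric. Its norm grows at most exponentially in $|R|$, so both sides of the identity are entire in $\zeta$. We may thus take $\zeta$ real.

By the Cameron–Martin formula, weighting by $e^{\zeta\cdot R}/\mathbb Ee^{\zeta\cdot R}$ shifts $R$ by $Q\zeta$. Under this weight, $b_\tau\cdot(R+\mathrm iR')$ is a complex Gaussian variable that is rotation invariant about its mean
$$z_\tau=\zeta\cdot e^{-\tau Q^{-1}}a.$$
By the mean value property, the weighted expectation of $g'$ at this variable is $g'(z_\tau)$. Since $\zeta\cdot b_\tau=-\dot z_\tau$,
$$\frac{\mathbb E[\zeta\cdot W_g(a)\,e^{\zeta\cdot R}]}{\mathbb Ee^{\zeta\cdot R}}=-\int_0^\infty\dot z_\tau\,g'(z_\tau)\,d\tau=g(\zeta\cdot a).\qquad∎$$

## C Proofs for Section 4

### C.1 Factorization through a Hilbert space

**Lemma C.1.** *Let the $\xi_i$ be independent, not necessarily identically distributed, and let $|\mathcal F|=N$. Suppose each $f\in\mathcal F$ can be written as $f=w_f\cdot\Phi+h_f$, where $\Phi:\mathcal X\to\mathbb R^m$ and, almost surely,*
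$$|\Phi(\xi_i)|\le1,\qquad|w_f|\le\Gamma,\qquad|h_f(\xi_i)|\le\Gamma,\qquad\sum_i\mathbb Eh_f(\xi_i)^2\le\Gamma^2.$$
*Then some coupling satisfies $\mathbb E\max_f|Z_n(f)-G_n(f)|\le C\Gamma\log(Nn)$.*

*Proof.* Apply Theorem 3.1 to $S=Z_n(\Phi)$, with $\beta=2$ and $p=2+\log(Nn)$. By gluing, extend the result to a coupling of $(S,(Z_n(h_f))_f)$ with its Gaussian counterpart $(G,(G_n(h_f))_f)$. Set $G_n(f)=w_f\cdot G+G_n(h_f)$, which has the required covariance. Then
$$Z_n(f)-G_n(f)=w_f\cdot(S-G)+Z_n(h_f)-G_n(h_f).$$
Each term has $L^p$ norm at most $C\Gamma p$, by Theorem 3.1, Bernstein's inequality and the Gaussian moment bound. Taking the maximum over $f$ costs a factor $N^{1/p}\le e$. ∎

We now construct such decompositions. The argument adapts the comparison between factorization norms and determinants in Matoušek, Nikolov and Talwar (2020), so that only $n$ points at a time are involved.

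For finitely supported probability measures $\alpha$ on $\mathcal F$ and $\mu$ on $\mathcal X$, consider the operator $M=\sum_f\alpha_f\,f\otimes f$ on $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros. Define
$$t_k=\sup_{\alpha,\mu}\sum_{j\ge k}\lambda_j,\qquad a_l=\sqrt{2^l\,t_{2^l}},\qquad\Gamma_n=\sum_{l=0}^La_l,\qquad L=\lfloor\log_2n\rfloor.$$

**Lemma C.2.** *If $|\mathcal F|=N$, then $\mathcal E_n(\mathcal F)\le C\,\Gamma_n\log(Nn)$.*

*Proof.* Write $\Gamma=\Gamma_n$ and fix $P$. Point masses $\alpha,\mu$ show that $|f|\le\sqrt{t_1}\le\Gamma$, so we may assume $\Gamma>0$. We verify the hypotheses of Lemma C.1 with $C\Gamma$.

Partition $\mathcal X$ into finitely many measurable cells on which every $f$ varies by at most $\Gamma/\sqrt n$. Discard null cells and replace each other cell by one of its points. The resulting errors can be absorbed into $h_f$. We may therefore assume that $\mathcal X$ is finite and $P$ has full support.

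*An average bound on $\Phi$.* Fix $\mu$ of full support. Given $\alpha$, define an operator $B$ that is diagonal in an eigenbasis of $M$. Give it the eigenvalue $a_l/(2^l\Gamma)$ at the indices $2^l\le j<2^{l+1}$, for $l\le L$, and zero elsewhere. Then $\operatorname{Tr}B\le1$ and
$$\operatorname{Tr}\big[M(B+\tfrac1nI)^{-1}\big]\le\sum_{l\le L,\ a_l>0}\frac{2^l\Gamma}{a_l}\,t_{2^l}+n\,t_{2^L}\le\Gamma^2+2a_L^2\le3\Gamma^2.$$
The left side is linear in $\alpha$ and convex in $B$. By the minimax theorem, a single $B\succeq0$ with $\operatorname{Tr}B\le1$ satisfies $\langle f,(B+\frac1nI)^{-1}f\rangle\le3\Gamma^2$ for all $f\in\mathcal F$.

In the Euclidean space $L^2(\mu)$, put $g_f=(B+\frac1nI)^{-1}f$ and
$$w_f=B^{1/2}g_f,\qquad\Phi(x)=B^{1/2}\mathbf 1_x/\mu(x),\qquad h_f=g_f/n.$$
Then $f=\langle w_f,\Phi\rangle+h_f$, and
$$\int|\Phi|^2d\mu=\operatorname{Tr}B\le1,\qquad|w_f|^2+n\int h_f^2\,d\mu\le3\Gamma^2. \tag{12}$$

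*A uniform bound on $\Phi$.* Consider all decompositions with $|w_f|^2\le3\Gamma^2$ and $nPh_f^2\le6\Gamma^2$ for every $f$. Let $\mathcal C\subset\mathbb R^{\mathcal X}$ be the set of their functions $|\Phi|^2$. This set is convex: take direct sums of the $\Phi$'s and of the $w_f$'s with weights $\sqrt\vartheta$ and $\sqrt{1-\vartheta}$, and average the $h_f$'s with weights $\vartheta$ and $1-\vartheta$.

For every probability measure $\nu$ on $\mathcal X$, (12) with $\mu=(P+\nu)/2$ gives an element of $\mathcal C$ whose $\nu$-integral is at most $2$. Hence $\mathcal C$ meets the open convex set $\{\psi:\max\psi<3\}$. Otherwise a separating functional would give a probability measure $\nu$ with integral at least $3$ on all of $\mathcal C$.

The corresponding decomposition has $|\Phi|\le\sqrt3$ and $|h_f|\le|f|+3\Gamma\le4\Gamma$. Rescale $\Phi$ and apply Lemma C.1. ∎

### C.2 Proof of Theorem 4.1

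*Upper bound.* Let $k\le n$, and let $e_k$ be the $k$-th elementary symmetric polynomial in the $\lambda_j$. By the Cauchy–Binet formula, $e_k$ is the sum of the squared $k\times k$ minors of the matrix $(\sqrt{\alpha_f\,\mu(x)}\,f(x))_{f,x}$. Thus $e_k\le\Delta_n^{2k}/(k!)^2$.

On the other hand, $k!\,e_k$ is the sum of $\lambda_{j_1}\cdots\lambda_{j_k}$ over distinct indices. Summing one index at a time gives $k!\,e_k\ge(\sum_{j\ge k}\lambda_j)^k$. Hence
$$t_k\le\Delta_n^2/(k!)^{1/k}\le e\Delta_n^2/k.$$
So $\Gamma_n\le C\Delta_n\log n$, and Lemma C.2 applies.

*Lower bound.* We use the volume argument of Lovász, Spencer and Vesztergombi (1986) to show that, for any countable class,
$$\Delta_n>1\quad\Longrightarrow\quad\mathcal E_n(\mathcal F)\ge\Delta_n/32. \tag{13}$$
Take $k\le n$ and a matrix $(f_a(x_b))$ with $\delta=|\det|^{1/k}>1$. Then $m=k-1\ge1$. Subtract the last column from the others and expand along it. After relabeling the rows, the matrix $B=(f_a(x_b)-f_a(x_k))_{a,b\le m}$ satisfies
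$$|\det B|\ge\delta^k/k\ge(\delta/2)^m.$$

Let $P$ give mass $1/2$ to $x_k$ and mass $1/(2m)$ to each other $x_b$. If $\nu\in\mathbb Z^m$ counts the observations at $x_1,\dots,x_m$, then
$$(Z_n(f_a))_{a\le m}=B(\nu-\mathbb E\nu),\qquad\operatorname{Cov}\nu\succeq\frac n{4m}I\succeq\frac14I.$$
In any coupling, $g=B^{-1}(G_n(f_a))_{a\le m}$ is Gaussian with covariance $\operatorname{Cov}\nu$. The law $\mathcal N(0,\frac14)$ reduced modulo $1$ has density at most $2$. So $g+\mathbb E\nu$ reduced modulo $\mathbb Z^m$ has density at most $2^m$.

If the coupling error is at most $t$, then $g+\mathbb E\nu\in\mathbb Z^m+B^{-1}[-t,t]^m$. This event has probability at most
$$2^m(2t)^m/|\det B|\le(8t/\delta)^m.$$
For $t=\delta/16$ this is at most $1/2$, so the expected error is at least $\delta/32$. This proves (13). When $\Delta_n\le1$, the stated lower bound is trivial. ∎

### C.3 Proof of Theorem 4.2

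By Sklar's theorem, $\xi_i$ is a coordinatewise quantile transform of a vector with uniform marginals, and orthants pull back to orthants. We may thus assume that $\xi_i\in(0,1]^d$ has uniform marginals. Choose $J=2^L\in[n,2n)$.

*On the grid.* Each interval $(0,j/J]$ is a disjoint union of at most $L+1$ dyadic intervals of length at least $1/J$. Each point lies in exactly $L+1$ such intervals. Let $\Phi(x)$ list the indicators of their $d$-fold products, divided by $(L+1)^{d/2}$. Then $|\Phi|=1$, and each of the $J^d$ grid orthants has indicator $w\cdot\Phi$ with $|w|\le(L+1)^d$. Lemma C.1, with $h_f=0$, gives error $C_d\log^{d+1}n$ on the grid.

For the second assertion, apply the same argument to the independent points $(i/J,\xi_i)\in(0,1]^{d+1}$. This gives error $C_d\log^{d+2}n$. Extend each coupling to the full processes by gluing.

*Off the grid.* Let $\bar x$ be the smallest grid point with $\bar x\ge x$. The orthants at $x$ and $\bar x$ differ within $d$ coordinate slabs of width $1/J$. There are $dJ$ slabs in all, and the number of observations in each is binomial with mean at most $1$. The largest count has expectation at most $\log(dJ)+2$. Hence
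$$\mathbb E\max_{k\le n}\sup_x|Z(k,x)-Z(k,\bar x)|\le C_d\log n.$$

Also $\mathbb E|K(k,x)-K(k,x')|^2\le n|x-x'|_1$. The process $K(k,x)-K(k,\bar x)$ therefore has variances at most $d$ and covering numbers at most $nJ^d(C_d/\varepsilon)^{2d}$. By Dudley's bound, its expected absolute supremum is at most $C_d\sqrt{\log n}$. Adding the three errors completes the proof. ∎

### C.4 Proof of Theorem 4.3

*Upper bound.* Fix $P$. By (5), there is a $2n^{-1/2}$-net $\mathcal F_0\subset\mathcal F$ in $L^2(P)$ with at most $An^{v/2}$ elements. For any $\alpha$ on $\mathcal F_0$ and any $\mu$,
$$\sum_{j\ge k}\lambda_j=\min_{\dim E\le k-1}\sum_f\alpha_f\operatorname{dist}_{L^2(\mu)}(f,E)^2.$$
Taking $E$ to be spanned by the centers of a cover gives $t_k\le\varepsilon^2$ whenever $\varepsilon\le1$ and $A\varepsilon^{-v}\le k-1$. Since also $t_k\le1$, we obtain $t_k\le C_{A,v}k^{-2/v}$.

As $v>2$, summing a geometric series gives $\Gamma_n\le C_{A,v}n^{1/2-1/v}$. Lemma C.2 yields the required bound on $\mathcal F_0$, and gluing extends the coupling to $\mathcal F$.

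It remains to control the class of functions $(f-g)/2$ with $f,g\in\mathcal F$ and $\|f-g\|_{L^2(P)}\le2n^{-1/2}$. It satisfies (5) with parameters $A^2$ and $2v$. By (7) with $\sigma=n^{-1/2}$, and by Dudley's bound, both $|Z_n|$ and $|G_n|$ have expected supremum at most $C_{A,v}\log n$ on this class.

*Lower bound.* For each $k=2,4,8,\dots$, take a separate block of $k$ points. On it define $k$ functions by the rows of a Hadamard matrix multiplied by $k^{-1/v}$, and extend them by zero. Let $\mathcal F$ consist of all these functions.

The ball of radius $\varepsilon$ about zero contains every function with $k\ge\varepsilon^{-v}$, and fewer than $2\varepsilon^{-v}$ functions remain. So (5) holds with $A=3$. Choosing $k\in(n/2,n]$ gives $\Delta_n\ge k^{1/2-1/v}>1$. By (13), $\mathcal E_n(\mathcal F)\ge n^{1/2-1/v}/64$. ∎
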